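# Game Tree Search with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Monte Carlo tree search under a hard limit on the number of playouts, modeled as a minimax tree whose leaves can only be sampled. For the complete $b$-ary tree with $L$ leaves, we determine the minimax probability of making an error larger than $\varepsilon$ after $n$ samples, both for estimating the value and for choosing a move. Up to constants depending only on $b$, it is
$$\exp\Big(-\Theta\Big(\min\Big\{\big(n\varepsilon^2/L^{\alpha}\big)^{1/(1-\alpha)},\ n\varepsilon^2/\sqrt L\Big\}\Big)\Big),$$
where $\alpha\in(1/2,1)$ is the Saks–Wigderson exponent. No logarithmic factors are hidden. We propose an algorithm, *Inspect and Repair* (IR), that attains this bound for all $\varepsilon$ at once, knowing only the tree and the budget. We also determine, up to absolute constants, the large-budget error exponent for estimating the value of an arbitrary game tree.

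## 1 Introduction

We consider a program that must choose a move in a two-player game before its clock runs out. It expands the game to some depth and evaluates the resulting positions by random playouts. The clock limits the number of playouts on every run, and the program should make the chance of a serious mistake as small as this limit allows.

We study a standard model of this task (Teraoka et al., 2014; Kaufmann and Koolen, 2017). The tree is known, and each leaf yields independent samples from an unknown distribution. Theory for this model has concentrated on the *fixed-confidence* setting, where the algorithm decides when to stop. We study the *fixed-budget* setting, where it cannot.

A fixed budget makes pruning delicate. A pair of optimal strategies involves only about $\sqrt L$ leaves, so we would like to spend the budget there. Finding those leaves requires a randomized search, which may be unlucky in its move ordering or misled by its samples. A fixed-confidence algorithm can recover by running longer. A fixed-budget algorithm must recover within the same $n$ samples.

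Our contribution is the optimal error probability in this setting. It has two regimes. For binary trees, where $\alpha\approx0.754$, reliable search begins at $n\varepsilon^2\asymp L^{0.754}$. From there the error exponent grows *superlinearly*, as about the $4.06$th power of the budget. At $n\varepsilon^2\asymp L^{0.837}$ it becomes linear, of order $n\varepsilon^2/\sqrt L$. This is the rate at which one could merely check optimal strategies supplied in advance. One algorithm attains the whole curve without knowing $\varepsilon$, and no algorithm improves on it even when $\varepsilon$ is known.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 defines IR and proves the upper bound. Section 5 proves the lower bound and treats arbitrary trees.

## 2 Related Work

Most guarantees for trees with noisy leaves concern fixed confidence. Teraoka et al. (2014) give an elimination algorithm. Garivier et al. (2016) treat depth two, and Kaufmann and Koolen (2017) and Huang et al. (2017) give confidence-interval algorithms for any depth. Their upper bounds sum over all leaves and are at least of order $L/\varepsilon^2$ in the worst case. Chen and Chen (2026) study a variant with two fidelities.

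Kaufmann and Koolen point to the prospect of optimal stochastic pruning. They also note that fixed-budget tree methods based on Sequential Halving (Pepels et al., 2014; Cazenave, 2015) come without sample complexity guarantees. Fixed-budget theory is well developed at depth one (Audibert et al., 2010; Karnin et al., 2013), including bounds that hold for all $\varepsilon$ at once (Zhao et al., 2023).

Without noise, randomized pruning (Snir, 1985) reads $\Theta(L^\alpha)$ leaves in expectation. Saks and Wigderson (1986) proved this bound and its optimality, and Santha (1995) extended the lower bound to bounded error. For binary trees, Ali Khan and Neininger (2004) bound the upper tail of this algorithm's running time, with any tail power below $1/(1-\alpha)$. With noise and known $\varepsilon$, one can sample each visited leaf $O(\varepsilon^{-2}\log L)$ times, truncate the search, and repeat it. This gives an error exponent of order $n\varepsilon^2/(L^\alpha\log L)$. We improve on it by a factor that grows to $L^{\alpha-1/2}\log L$.

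We use several known techniques. Lemma 1 is median elimination (Even-Dar et al., 2006) with a fixed budget. Lemmas 3 and 5 adapt the algorithm, the hard distribution and the recursion of Saks and Wigderson. Lemma 5 also uses the product form of transcript probabilities, as in information complexity (Bar-Yossef et al., 2004). The product potential in Lemma 6 follows Drucker (2012). Intersecting intervals across confidence levels goes back to Lepski (1990); see also Devroye et al. (2016).

## 3 Problem Formulation

We consider the complete $b$-ary tree of depth $d\ge1$, where $b\ge2$. It has $L=b^d$ leaves. Levels belong alternately to the players Max and Min, starting with Max at the root. Leaf $\ell$ has an unknown distribution on $[0,1]$ with mean $\mu_\ell$. The value of a leaf is its mean. The value $V_v$ of any other node $v$ is the maximum or minimum of its children's values, according to its owner. We write $V$ for the value of the root.

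An algorithm adaptively draws at most $n$ samples. It then outputs an estimate $\hat V$ and a child $\hat a$ of the root. Its *value error* is $|\hat V-V|$ and its *move error* is $V-V_{\hat a}$.

Let $\lambda$ be the positive solution of
$$\lambda^2=\tfrac{b-1}{2}\lambda+b. \tag{1}$$
Then $\sqrt b<(b+1)/2\le\lambda<b$. Put $\alpha=\log_b\lambda$, so that $\lambda^d=L^\alpha$. Our results are stated through the increasing function $\psi$ and its inverse $\varphi$:
$$\psi(t)=\min\big\{(t/L^\alpha)^{1/(1-\alpha)},\ t/\sqrt L\big\},\qquad \varphi(u)=\max\big\{L^\alpha u^{1-\alpha},\ \sqrt L\,u\big\}.$$

A *strategy* at $v$ chooses one child at each of a player's nodes in the subtree of $v$. We identify it with the set of leaves that the opponent can then reach. At height $h$ this set has at most $b^{\lceil h/2\rceil}\le b\lambda^h$ elements. A *profile* is a pair $(P,Q)$ of strategies for Max and Min. It always satisfies
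$$\mathrm{lo}(P):=\min_{\ell\in P}\mu_\ell\ \le\ V_v\ \le\ \max_{\ell\in Q}\mu_\ell=:\mathrm{hi}(Q).$$
Its *gap* is $\mathrm{hi}(Q)-\mathrm{lo}(P)$.

We use the sub-Gaussian norm $\|Z\|=\inf\{\sigma>0:\mathbb E e^{Z^2/\sigma^2}\le2\}$. It obeys the triangle inequality, and integrating the tail shows that
$$\Pr(|Z|>x)\le3e^{-x^2/\sigma^2}\ \text{ for all }x>0\quad\Longrightarrow\quad\|Z\|\le2\sigma. \tag{2}$$

Constants $c,C>0$ depend only on $b$ and may change between lines. A subscript marks further dependence. Budgets may be positive real numbers, and every call to a subroutine uses fresh samples.

## 4 Inspect and Repair

Section 4.1 defines IR, and Section 4.2 analyzes one run of it. Section 4.3 schedules several runs so that all accuracies are covered at once.

### 4.1 Inspect and Repair with a Fixed Partition (IR)

IR repeatedly looks for the weakest leaf of each player's strategy. We call this an *inspection*.

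**Lemma 1.** *Let $(P,Q)$ be a profile with $|P|,|Q|\le S$. With budget $m$, one can return leaves $\ell^P\in P$, $\ell^Q\in Q$ and numbers $y^P,y^Q$ whose inspection error*
$$Z=\big(\mu_{\ell^P}-\mathrm{lo}(P)\big)+|y^P-\mu_{\ell^P}|+\big(\mathrm{hi}(Q)-\mu_{\ell^Q}\big)+|y^Q-\mu_{\ell^Q}|$$
*satisfies $\|Z\|^2\le CS/m$, with $C$ absolute.*

To run IR at a node $v$, we choose $K$ disjoint subtrees, called *blocks*, that together contain all leaves below $v$. Each block needs a *solver of quality $G$*. This is a procedure that, given any budget $m$, returns a profile of the block with $\|\mathrm{gap}\|^2\le G/m$. We also require that strategies in a block have at most $G$ leaves.

Each block $\beta$ stores a *record* $(P_\beta,Q_\beta,z_\beta)$, consisting of a profile and an estimated value. The initial records are arbitrary.

> **Algorithm 1: IR, with repair budget $m$ and inspection budget $w$**
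>
> For rounds $t=1,\dots,R$, where $R=4K+1$:
>
> 1. Solve exactly the game in which each block $\beta$ is a leaf with payoff $z_\beta$. Extend its optimal strategies by the stored ones, obtaining a profile $(P_t,Q_t)$ at $v$.
> 2. Inspect this profile with budget $w/R$, obtaining $\ell^P_t,\ell^Q_t,y^P_t,y^Q_t$. *Blame* the one or two blocks containing $\ell_t^P$ and $\ell_t^Q$.
> 3. Replace the record of each blamed block. To do so, run its solver with budget $m/(4R)$, inspect the new profile with budget $m/(4R)$, and set $z_\beta$ to the resulting $y^P$. All other records stay.
>
> Return the $R$ profiles, the median $y^-$ of the $y^P_t$, and the median $y^+$ of the $y^Q_t$.

**Example.** Suppose Max chooses between two blocks with $z_1=0.8$ and $z_2=0.5$, but $P_1$ contains a leaf of mean $0.2$. Step 1 selects $P_1$, which is a poor strategy. An accurate inspection finds the weak leaf, and the record is replaced. However wrong the record was, it is blamed only once. To keep IR on poor profiles, the noise must therefore supply new large errors in a constant fraction of the rounds. No step uses a threshold, so this reasoning applies at every scale.

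### 4.2 Analysis of IR

We state three lemmas here. All lemmas are proved in the supplement. The first makes the example precise, and it holds in any finite game tree.

**Lemma 2.** *Suppose all strategies at $v$ have at most $S$ leaves. There is an absolute constant $A$ such that, for every $u\ge K$, both statements below hold with probability at least $1-2e^{-u}$.*

*(a) Some returned profile has gap at most $r=A\sqrt{u(G/m+S/w)}$, and $y^-$ and $y^+$ are both within $r$ of $V_v$.*

*(b) With $r'=A\sqrt{uS/w}$, we have $y^--r'\le V_v\le y^++r'$.*

Part (b) does not involve $m$. A cheap run can thus certify its own answer with high confidence whenever it happens to go well.

We next construct solvers, starting with one that works at a constant confidence level.

**Lemma 3.** *Fix $\eta\in(0,1)$. At a node of height $h$, one can use budget $m$ to return a profile with $\Pr(\mathrm{gap}^2>C_\eta\lambda^h/m)\le\eta$.*

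Applying IR recursively turns this into a bound on the whole tail.

**Lemma 4.** *There is a constant $D\ge b$, depending only on $b$, such that every subtree of height $h$ has a solver of quality $D\lambda^h$.*

These lemmas explain the function $\varphi$. To obtain failure probability about $e^{-u}$ with $u\le L$, take the $K=b^k\approx u$ subtrees at depth $k$ as blocks. The squared error is then of order $u(\lambda^{d-k}+\sqrt L)/n\asymp\varphi(u)/n$.

### 4.3 Inspect and Repair at All Scales (IR-A)

The choice of $k$ above depends on $u$, and dividing the budget evenly among all choices would lose a factor $\log L$. Instead we move from coarse to fine accuracy, and try cheap runs first at each accuracy.

We describe the procedure for estimating the value of a node $v$ of height $h\le d$. Put $S=b^{\lceil h/2\rceil}$ and $\kappa=b/\lambda=b^{1-\alpha}>1$. Let $J$ be the least $j\ge0$ with $\lambda^{h-j}\le S$. Then $J\le h$ and
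$$\lambda^{h-J}\le S\le b\lambda^{h-J}. \tag{3}$$
Let $m=n/M$, where the constant $M\ge2$ is fixed in the proof of Theorem 1, and define
$$\varepsilon_j^2=A^2(D+b)\lambda^h\kappa^j/m .$$

For $0\le k\le j\le J$, let $\mathrm{Run}(j,k)$ be IR with the following choices:

- the blocks are the $b^k$ subtrees at distance $k$ from $v$, with the solvers of Lemma 4;
- the repair budget is $m\kappa^{k-j}$;
- the inspection budget is $m\lambda^{j-J}$.

The run *succeeds* if $y^+-y^-\le2\varepsilon_j$. Its *interval* is $[y^--\varepsilon_j,\ y^++\varepsilon_j]$.

> **Algorithm 2: IR-A, with budget $n$**
>
> 1. Perform $\mathrm{Run}(J,J)$ and set $I=[y^--\varepsilon_J,\ y^-+\varepsilon_J]$.
> 2. For stages $j=J-1,\dots,0$, perform $\mathrm{Run}(j,k)$ for $k=\max(0,2j-J),\dots,j$, ending the stage at the first success. Intersect $I$ with the interval of that successful run, unless the intersection is empty.
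> 3. Return the midpoint of $I$ when all stages have ended, or when the next run would exceed the budget.

To solve the problem of Section 3, we apply IR-A to each child of the root with budget $n/b$. We output the largest estimate as $\hat V$ and the corresponding child as $\hat a$.

**Theorem 1.** *For every instance, every $n\ge1$ and every $\varepsilon>0$, this algorithm satisfies*
$$\Pr\big(\max\{|\hat V-V|,\ V-V_{\hat a}\}>\varepsilon\big)\le2\exp\big(-c\,\psi(n\varepsilon^2)\big).$$

*Proof.* We first show that the output $\hat V_v$ of IR-A satisfies
$$\Pr\Big(|\hat V_v-V_v|>\sqrt{C\varphi(u)/n}\Big)\le Ce^{-u/2}\qquad\text{for all }u\ge1. \tag{4}$$
We may imagine that all runs are generated in advance from independent samples.

Consider $\mathrm{Run}(j,k)$. By (3), the radius in Lemma 2(a) at confidence parameter $b^k$ satisfies
$$r^2=\frac{A^2b^k}{m}\big(D\lambda^{h-k}\kappa^{j-k}+S\lambda^{J-j}\big)\le\frac{A^2}{m}\big(D\lambda^h\kappa^j+b\cdot b^j\lambda^{h-j}\big)=\varepsilon_j^2 .$$
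In the same way, the radius in Lemma 2(b) at confidence parameter $b^j$ is at most $\varepsilon_j$. Hence:

- $\mathrm{Run}(j,k)$ fails to succeed with probability at most $2\exp(-b^k)$;
- its interval misses $V_v$ with probability at most $2\exp(-b^j)$;
- the initial interval $I$ misses $V_v$ with probability at most $2\exp(-b^J)$.

Suppose first that $u\ge b^J$. The first run costs at most $2m\le n$, and the output lies in the initial interval. By Lemma 2(a) and (3), with probability at least $1-2e^{-u}$ the error is at most
$$\varepsilon_J+A\sqrt{u(D+1)S/m}\le\sqrt{CuS/m}.$$
Here we used $\lambda^h\kappa^J=b^J\lambda^{h-J}\le uS$. Since $S\le\sqrt{bL}$, this gives (4).

Now suppose $1\le u<b^J$, and put $i=\lceil\log_bu\rceil\le J$. For $i\le j<J$, let
$$k_j=\max\{2j-J,\ \lceil(i+j)/2\rceil\},$$
which lies in the range of $k$ for stage $j$. Let $E$ be the event that the initial interval contains $V_v$, that every run of every stage $i\le j<J$ has an interval containing $V_v$, and that each $\mathrm{Run}(j,k_j)$ succeeds. Stage $j$ has at most $\min(j,J-j)+1$ runs, so
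$$\Pr(E^c)\le\sum_{j\ge i}\Big(2e^{-b^{\lceil(i+j)/2\rceil}}+2(j+1)e^{-b^j}\Big)\le Ce^{-b^i/2}\le Ce^{-u/2}.$$

On $E$, stage $j\ge i$ costs at most
$$m\sum_{k\le k_j}\kappa^{k-j}+m(J-j+1)\lambda^{j-J}\ \le\ Cm\big(\kappa^{j-J}+\kappa^{(i-j)/2}\big)+m(J-j+1)\lambda^{j-J}.$$
The sum over $i\le j<J$, together with the first run, is at most $Mm$ for some $M$ depending only on $b$. We use this $M$ in the algorithm.

Thus, on $E$, all stages $j\ge i$ finish within the budget. After them, $I$ contains $V_v$ and has length at most $4\varepsilon_i$. Later stages only shrink $I$, so the error is at most $4\varepsilon_i$. Since $\kappa^i\le(bu)^{1-\alpha}$, we have $\varepsilon_i^2\le CL^\alpha u^{1-\alpha}/n$. This proves (4).

Both errors at the root are at most twice the largest error among its $b$ children. So (4) holds for their maximum, with a larger constant $C\ge2$. The bound is trivial for $u<1$. Taking $u=\psi(n\varepsilon^2/C)\ge c\,\psi(n\varepsilon^2)$ gives probability at most $Ce^{-c\psi(n\varepsilon^2)}$. Finally, $\min\{1,Ce^{-x}\}\le2e^{-x\ln2/\ln C}$ replaces the leading constant by $2$. ∎

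In particular, if the best move exceeds the others by an unknown margin $\Delta$, it is missed with probability at most $2\exp(-c\,\psi(n\Delta^2))$. Restarting with doubled budgets, and reporting the last completed answer, removes the need to know $n$ at the cost of a constant factor.

## 5 Lower Bounds

Throughout this section $0<\varepsilon\le1/8$. A *two-point instance* has Bernoulli leaves with means $\frac12\pm2\varepsilon$. Max *wins* at a node if its value is $\frac12+2\varepsilon$, and Min wins there otherwise.

### 5.1 Complete Trees

Give a node the *label* $1$ if its owner loses there and $0$ otherwise. Leaves are assigned owners by continuing the alternation. An internal node has label $1$ exactly when all its children have label $0$.

For a subtree, define the prior $\pi_a$ by giving its root the label $a$ and proceeding downward. A node labeled $1$ has all children labeled $0$. A node labeled $0$ has one uniformly random child labeled $1$ and the rest labeled $0$. Our first lemma says that these priors are hard to tell apart.

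**Lemma 5.** *Suppose a deterministic algorithm draws $m$ samples in a subtree of height $h$. The total variation distance between its transcript laws under $\pi_0$ and $\pi_1$ satisfies $\mathrm{TV}^2\le2^{13}m\varepsilon^2/\lambda^h$.*

The next lemma produces the superlinear regime. With probability exponentially small in $K$, the data behave like an adversary who forces the algorithm to evaluate half of the $K$ subtrees at a given depth.

**Lemma 6.** *Let $K=b^k$ with $1\le k\le d$, and suppose $n\varepsilon^2<2^{-18}L^\alpha K^{1-\alpha}$. Every algorithm has value error above $\varepsilon$ with probability at least $8^{-K}$ on some two-point instance. The same holds for the move error.*

The linear regime comes from changing one leaf. The following standard bound holds in any tree.

**Lemma 7.** *Let $B$ be a nonempty set of leaves, and let $F$ be an event of probability at least $1/2$ under a two-point instance. For some $\ell\in B$, after the mean of $\ell$ is flipped, $F$ has probability at least $\frac14\exp(-128n\varepsilon^2/|B|)$.*

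**Theorem 2.** *For every algorithm with budget $n$, even one that knows $\varepsilon$, some two-point instance has*
$$\Pr(|\hat V-V|>\varepsilon)\ge c\exp\big(-C\psi(n\varepsilon^2)\big).$$
*The same holds for $\Pr(V-V_{\hat a}>\varepsilon)$.*

*Proof.* Put $t=n\varepsilon^2$. We prove one bound for each term of $\psi$.

Fix an instance in the support of $\pi_1$ at the root, so that every move loses for Max. Call a leaf *pivotal* for a node if flipping the leaf flips the node's label. A node labeled $1$ inherits the pivotal leaves of all its children. A node labeled $0$ inherits those of its unique child labeled $1$. So each child of the root has $b^{\lfloor(d-1)/2\rfloor}\ge\sqrt L/b$ pivotal leaves. Flipping one of them makes that child the only winning move.

For the move error, choose a child $a$ with $\Pr(\hat a=a)\le1/2$. Apply Lemma 7 to its pivotal leaves with $F=\{\hat a\ne a\}$. For the value error, take $F=\{\hat V\le1/2\}$. Either $\Pr(F)<1/2$, and the algorithm already errs with probability above $1/2$, or Lemma 7 applies. For both errors we obtain the lower bound
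$$\tfrac14\exp\big(-128\,b\,t/\sqrt L\big). \tag{5}$$

If $t<2^{-18}L$, take the least $k\ge1$ that satisfies the condition of Lemma 6. Then $k\le d$ and $K\le b+b(2^{18}t/L^\alpha)^{1/(1-\alpha)}$. Lemma 6 gives the lower bound $c\exp(-C(t/L^\alpha)^{1/(1-\alpha)})$, which together with (5) proves the claim.

If $t\ge2^{-18}L$, then $(t/L^\alpha)^{1/(1-\alpha)}=t\,(t/L)^{\alpha/(1-\alpha)}\ge ct$. So $\psi(t)\ge ct/\sqrt L$, and (5) alone suffices. ∎

By Theorems 1 and 2, for $\delta$ below a constant depending on $b$, the smallest budget that guarantees error at most $\varepsilon$ with probability $1-\delta$ is
$$\Theta\left(\frac{L^\alpha\log^{1-\alpha}(1/\delta)+\sqrt L\,\log(1/\delta)}{\varepsilon^2}\right).$$

### 5.2 Extension to Arbitrary Trees

The linear regime does not depend on the tree being regular.

**Theorem 3.** *Consider any finite game tree with $L$ leaves, and let $S$ be the largest number of leaves in a strategy of either player. There is an algorithm, not depending on $\varepsilon$, with*
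$$\Pr(|\hat V-V|>\varepsilon)\le2\exp\big(-n\varepsilon^2/(4A^2S)\big)\qquad\text{whenever } n\varepsilon^2\ge4A^2LS.$$
*For every algorithm, this probability is at least $\frac14\exp(-128n\varepsilon^2/S)$ on some instance.*

*Proof.* Run IR with the leaves as blocks, so that $K=L$ and $G=1$. Take $m=w=n/2$ and output $y^-$. The radius in Lemma 2(a) is at most $2A\sqrt{uS/n}$. Setting $u=n\varepsilon^2/(4A^2S)$ gives the upper bound.

For the lower bound, suppose by symmetry that a largest strategy $P$ belongs to Max. Give its leaves mean $\frac12+2\varepsilon$ and all other leaves mean $\frac12-2\varepsilon$. Every Max strategy with a different leaf set reaches a leaf outside $P$. So flipping any leaf of $P$ lowers $V$ from $\frac12+2\varepsilon$ to $\frac12-2\varepsilon$. Either $F=\{\hat V>1/2\}$ has probability below $1/2$ on the original instance, or Lemma 7 applies with $B=P$. ∎

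## 6 Conclusion

We have determined the minimax error probability of fixed-budget search in complete game trees, up to constants depending on the branching factor. Its exponent is superlinear in the budget while unlucky search is the main risk, and linear once noise on the leaves of optimal strategies dominates. IR-A attains both regimes for all accuracies at once. Our constants are not optimized. Their sharp dependence on $b$, and the superlinear regime for irregular trees, remain open.

## References

- Ali Khan, T. and Neininger, R. (2004). Probabilistic analysis for randomized game tree evaluation. *Mathematics and Computer Science III*.
- Audibert, J.-Y., Bubeck, S. and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
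- Cazenave, T. (2015). Sequential halving applied to trees. *IEEE Trans. Computational Intelligence and AI in Games*.
- Chen, P. and Chen, X. (2026). Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*.
- Drucker, A. (2012). Improved direct product theorems for randomized query complexity. *Computational Complexity*.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Garivier, A., Kaufmann, E. and Koolen, W. (2016). Maximin action identification: a new bandit framework for games. *COLT*.
- Huang, R., Ajallooeian, M., Szepesvári, C. and Müller, M. (2017). Structured best arm identification with fixed confidence. *ALT*.
- Karnin, Z., Koren, T. and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
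- Kaufmann, E. and Koolen, W. (2017). Monte-Carlo tree search by best arm identification. *NeurIPS*.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*.
- Pepels, T., Cazenave, T., Winands, M. and Lanctot, M. (2014). Minimizing simple and cumulative regret in Monte-Carlo tree search. *Computer Games Workshop*.
- Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*.
- Santha, M. (1995). On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*.
- Snir, M. (1985). Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*.
- Teraoka, K., Hatano, K. and Takimoto, E. (2014). Efficient sampling method for Monte Carlo tree search problem. *IEICE Trans. Information and Systems*.
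- Zhao, Y., Stephens, C., Szepesvári, C. and Jun, K.-S. (2023). Revisiting simple regret: fast rates for returning a good arm. *ICML*.

# Supplementary Materials

## A Proof of Lemma 1

By symmetry and the triangle inequality, it suffices to treat $P$ alone with budget $m$. If $m<16|P|$, any output with $y^P\in[0,1]$ meets the bound. Otherwise put $a=m/(16|P|)\ge1$, and pad $P$ with duplicates to a list of $2^r\le2|P|$ entries.

In phase $i=0,\dots,r-1$, sample each remaining entry $m_i=\lfloor a(3/2)^i\rfloor$ times and keep the half with the lowest empirical means. This uses at most $2^ra\sum_i(3/4)^i\le m/2$ samples. Let $\ell^P$ be the survivor, and let $y^P$ be the mean of $\lfloor m/2\rfloor$ further samples of it.

Let $Z_i$ be the increase, in phase $i$, of the smallest true mean on the list. If $Z_i>x$, then either a fixed minimizer was overestimated by more than $x/2$, or half of the entries were underestimated by more than $x/2$. By the inequalities of Hoeffding and Markov,
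$$\Pr(Z_i>x)\le3e^{-m_ix^2/2}.$$
So (2) gives $\|Z_i\|\le C\,(a(3/2)^i)^{-1/2}$. Summing over $i$ gives $\|\mu_{\ell^P}-\mathrm{lo}(P)\|\le C/\sqrt a$. Hoeffding's inequality also gives $\|y^P-\mu_{\ell^P}\|\le C/\sqrt m$. ∎

## B Proof of Lemma 2

Define the *defect* of a record by
$$e_\beta=\max\{z_\beta-\mathrm{lo}(P_\beta),\ \mathrm{hi}(Q_\beta)-z_\beta\}\ge0.$$
The defect of a new record is at most its gap plus the error of its inspection. Conditionally on everything before its creation, its squared norm is therefore at most $CRG/m$.

Let $Z_t$ be the inspection error in Step 2 of round $t$. Let $W_t$ be $Z_t$ plus the defects of the records created in that round. Conditionally on earlier rounds, $\|W_t\|^2\le s:=CR(G/m+S/w)$. Hence $\mathbb E\exp(\sum_tW_t^2/s)\le2^R$, and with probability at least $1-e^{-u}$ we have $\sum_tW_t^2\le s(R+u)$. Since $R\le5u$, the Cauchy–Schwarz inequality then gives
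$$\bar W:=\frac1R\sum_tW_t\le C\sqrt{u(G/m+S/w)}.$$
In the same way, $\bar Z:=\frac1R\sum_tZ_t\le C\sqrt{uS/w}$ with probability at least $1-e^{-u}$. All these constants are absolute. The rest of the proof is deterministic.

*Part (a).* Fix a round $t$. Let $z$ be the value of the game solved in Step 1, and let $\beta,\beta'$ be the blocks containing $\ell_t^P,\ell_t^Q$. The strategies in Step 1 are optimal, so $z_\beta\ge z\ge z_{\beta'}$. Using the records as they stand before Step 3,
$$\mu_{\ell^P_t}\ge\mathrm{lo}(P_\beta)\ge z-e_\beta,\qquad\mu_{\ell^Q_t}\le\mathrm{hi}(Q_{\beta'})\le z+e_{\beta'}.$$
The gap $g_t$ of $(P_t,Q_t)$ thus satisfies $g_t\le e_\beta+e_{\beta'}+Z_t$.

A record is blamed in at most one round, because it is then replaced. Call a round *clean* if it blames no initial record. At most $K<R/4$ rounds are not clean. Allowing for $\beta=\beta'$,
$$\sum_{t\text{ clean}}(g_t+Z_t)\le2R\bar W.$$
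So at most $R/4$ clean rounds have $g_t+Z_t>8\bar W$. More than half of all rounds therefore have $g_t+Z_t\le8\bar W$. In each of these rounds, $y_t^P$ and $y_t^Q$ are within $8\bar W$ of $V_v$. The same then holds for both medians.

*Part (b).* Every round satisfies $y_t^P\le V_v+Z_t$ and $y_t^Q\ge V_v-Z_t$. More than half of the rounds have $Z_t\le2\bar Z$. Hence $y^--2\bar Z\le V_v\le y^++2\bar Z$. ∎

## C Proof of Lemma 3

We first build a test for one threshold and then apply bisection.

### C.1 Testing a Threshold

Fix a threshold $\theta$, a tolerance $\Delta\in(0,1]$ and $\rho\in(0,1/2]$. A *claim* is a strategy for one named player. Its *deficit* is $\theta-\mathrm{lo}(P)$ for Max and $\mathrm{hi}(Q)-\theta$ for Min. Put
$$x_k=\Delta\,\frac{k+1}{k+2},\qquad\eta_k=\frac{\rho}{4b(k+2)^2}.$$
We define a procedure Test that, at height $k$, returns a claim of deficit at most $x_k$ with probability at least $1-\eta_k$.

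At a leaf, Test estimates the mean to within $x_0$ with probability at least $1-\eta_0$. It returns the leaf as a claim for Max if the estimate is at least $\theta$, and for Min otherwise.

At a node $v$ of height $k\ge1$, Test repeats the following attempt until a claim is accepted.

1. Call Test on the children in uniformly random order. If one returns a claim for the owner of $v$, stop and propose that claim at $v$. If none does, propose the union of the $b$ claims, which is a claim for the opponent.
2. Sample the leaves of the proposal so that all their means are estimated to within $(x_k-x_{k-1})/2$ with probability at least $1-\eta_k/2$. Accept if the empirical deficit is at most $(x_k+x_{k-1})/2$.

By induction, the proposal has deficit at most $x_{k-1}$ with probability at least $1-b\eta_{k-1}$. So an attempt is rejected with probability
$$q_k\le b\eta_{k-1}+\eta_k/2\le\frac1{2(k+1)^2}.$$
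The accepted claim has deficit above $x_k$ with probability at most $(\eta_k/2)/(1-q_k)\le\eta_k$, as required. By Hoeffding's inequality and a union bound, Step 2 costs at most
$$a_k=Cb^{k/2}(k+1)^5\Delta^{-2}\log(1/\rho),$$
and a leaf costs at most $a_0$.

### C.2 Bound on the Expected Cost

Give a claim at height $k$ the *price* $\lambda^k$ if it is for the node's owner, and $b\lambda^{k-1}$ otherwise. Prices lie in $[\lambda^k,2\lambda^k]$. We show by induction that the expected cost of Test is at most $B_k$ times the expected price of its output, where $B_0=a_0$ and
$$B_k=\frac{B_{k-1}+a_k\lambda^{-k}}{1-(k+1)^{-2}}.$$

Generate the calls to all children in advance, independently of their order. Whether a child is actually called is independent of its own call. So the expected cost of Step 1 is at most $B_{k-1}$ times the expected total price returned by the called children.

Now condition on all the children's outputs. If none is for the owner of $v$, the total price is $b\lambda^{k-1}$. Otherwise exactly one called child returns such a claim, at price $b\lambda^{k-2}$. Each child with the other kind of claim is called with probability at most $1/2$. By (1), the expected total price is at most
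$$b\lambda^{k-2}+\tfrac{b-1}2\lambda^{k-1}=\lambda^k.$$
In both cases the bound equals the price $\nu$ of the proposal.

One attempt therefore has expected cost at most $(B_{k-1}+a_k\lambda^{-k})\,\mathbb E\nu$. Moreover,
$$\mathbb E[\nu\mathbf 1_{\rm accept}]\ge\mathbb E\nu-2\lambda^kq_k\ge\big(1-(k+1)^{-2}\big)\,\mathbb E\nu .$$
Attempts are independent and identically distributed. Dividing the expected cost of an attempt by $\Pr(\text{accept})$ gives the expected total cost. Dividing $\mathbb E[\nu\mathbf 1_{\rm accept}]$ by it gives the expected price of the output. This completes the induction.

We have $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$, and $\sum_ka_k\lambda^{-k}$ converges because $\lambda>\sqrt b$. So Test at height $h$ has expected cost at most $C\lambda^h\Delta^{-2}\log(1/\rho)$.

### C.3 Completing the Proof of Lemma 3

Fix $\gamma\in(0,1)$, and let $N$ be the least integer with $(3/4)^N\le\gamma$. Start with $[x,y]=[0,1]$ and any profile. At step $i=1,\dots,N$, run Test with $\theta=(x+y)/2$, $\Delta=(y-x)/4$ and $\rho=\eta2^{i-N-2}$. A claim for Max replaces $P$ and sets $x=\theta-\Delta$. A claim for Min replaces $Q$ and sets $y=\theta+\Delta$.

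Each step multiplies $y-x$ by $3/4$. With probability at least $1-\eta/2$, the inequalities $\mathrm{lo}(P)\ge x$ and $\mathrm{hi}(Q)\le y$ hold throughout, and the final gap is at most $\gamma$. The expected cost is at most
$$C\lambda^h\sum_{i=1}^N(4/3)^{2i}\log\big(2^{N-i+2}/\eta\big)\le C'_\eta\lambda^h/\gamma^2.$$

Choose $\gamma^2=2C_\eta'\lambda^h/(\eta m)$; if this is at least $1$, the lemma is trivial. Stop the procedure if it would exceed $m$ samples. By Markov's inequality this happens with probability at most $\eta/2$. ∎

## D Proof of Lemma 4

Let $k\ge1$ be a constant chosen below, and put $K=b^k$ and $R=4K+1$. We use induction on $h$.

For $h<k$, sample all leaves equally and return optimal strategies for the empirical means. The gap is at most twice the largest estimation error, so $\|\mathrm{gap}\|^2\le C_k/m$. If $m<b^h$, any profile meets this bound.

For $h\ge k$, the solver takes three steps.

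1. Run IR on the $K$ subtrees at distance $k$, with both budgets equal to $m/4$. By induction, the blocks have solvers of quality $D\lambda^{h-k}$.
2. Run the procedure of Lemma 3 with $\eta=e^{-K}$ and budget $m/4$.
3. Inspect each of the $R+1$ resulting profiles with budget $m/(4(R+1))$. Return the one with the smallest $y^Q-y^P$.

Let $g$ be the smallest true gap among these profiles, and put
$$\sigma^2=\frac4m\Big(A^2D\lambda^{h-k}+A^2b\lambda^h+C_\eta\lambda^h\Big).$$
For $u\ge K$, Lemma 2(a) gives $\Pr(g^2>u\sigma^2)\le2e^{-u}$. For $1\le u<K$, Lemma 3 gives $\Pr(g^2>u\sigma^2)\le e^{-K}\le e^{-u}$. For $u<1$, the bound $3e^{-u}$ is trivial. So $\|g\|\le2\sigma$ by (2).

The returned gap is at most $g$ plus twice the sum of the inspection errors in Step 3. By Lemma 1, that sum has squared norm at most $C_k\lambda^h/m$. Therefore
$$\|\mathrm{gap}\|^2\le\big(32A^2\lambda^{-k}D+C_k\big)\lambda^h/m,$$
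where $C_k$ depends on neither $D$ nor $h$. Choose $k$ with $32A^2\lambda^{-k}\le1/2$, and then take $D=\max\{b,2C_k\}$. This closes the induction. Since $D\ge b$, the requirement on strategy sizes also holds. ∎

## E Proof of Lemma 5

We follow a divergence from the leaves to the root. It must be quadratic in weak evidence, so that one sample contributes $O(\varepsilon^2)$. It must also obey the recursion (1) with only a bounded total loss over all levels. Section E.1 constructs such divergences, Section E.2 proves an inequality for two siblings, and Section E.3 carries out the recursion.

### E.1 A Sequence of Divergences

For $s\in(0,1/2]$, the function $f_s(x)=x_+^2/(x_++s)$ is convex. So its perspective
$$\chi_s(p,q)=q\,f_s(p/q-1)=\frac{(p-q)_+^2}{(p-q)_++sq}\qquad(p,q>0)$$
is jointly convex and homogeneous of degree one. Put $s_j=2^{-4-j/2}$ for $j\ge0$. For strictly positive laws on a finite set, define
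$$\Phi_j(p,q)=2\chi_{s_j}(p,q)+\chi_{s_{j+1}}(q,p),\qquad\mathcal D_j(\mathsf P\|\mathsf Q)=\sum_\tau\Phi_j\big(\mathsf P(\tau),\mathsf Q(\tau)\big).$$

When $p>q$, the denominator of $\chi_s$ lies between $sp$ and $p$. Its upper bound and the Cauchy–Schwarz inequality give the first inequality below. Its lower bound gives $\Phi_0(p,q)\le128(\sqrt p-\sqrt q)^2$, and hence the second:
$$\mathcal D_j(\mathsf P\|\mathsf Q)\ge2\,\mathrm{TV}(\mathsf P,\mathsf Q)^2,\qquad\mathcal D_0(\mathsf P\|\mathsf Q)\le128\,\mathrm{KL}(\mathsf P\|\mathsf Q). \tag{6}$$

### E.2 An Inequality for Two Siblings

We claim that for all $r,r'>0$,
$$r'\Phi_j(1,r)+r\Phi_j(1,r')+(1-r)(1-r')\ \ge\ \frac{1-2s_j}2\big(\Phi_{j+1}(r,1)+\Phi_{j+1}(r',1)\big). \tag{7}$$

Write $s=s_j$, and note that $s_{j+2}=s/2$. Put $f(x)=x^2/(x+s(1-x))$ and $g(w)=w^2/(w+s_{j+1})$. The definitions give the following.

- If $r=1-x\le1$, then $\Phi_j(1,r)=2f(x)$ and $\Phi_{j+1}(r,1)\le\min\{x,2f(x)\}$.
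- If $r=1+w\ge1$, then $\Phi_j(1,r)=g(w)$ and $\Phi_{j+1}(r,1)=2g(w)$.

*Case $r=1+w$, $r'=1+w'$.* The left side of (7) is at least $g(w)+g(w')$, which suffices.

*Case $r=1-x$, $r'=1-x'$.* We have
$$2(1-x')f(x)+x'x/2\ge\tfrac12\min\{x,2f(x)\}.$$
Adding the symmetric inequality gives (7).

*Case $r=1-x$, $r'=1+w$.* The left side is $2(1+w)f(x)+(1-x)g(w)-xw$. The right side is at most $f(x)+(1-2s)g(w)$. Since $g(w)\le w$, it is enough to show that
$$2w\,(x-f(x))\le f(x)+2s\,g(w).$$
Now $f(x)\ge x^2/(x+s)$, so $2w(x-f(x))\le2wsx/(x+s)$. If $x\ge2sw$, this is at most $f(x)$. Otherwise $x/(x+s)\le2w/(2w+1)$, and it is at most $2sw^2/(w+\frac12)\le2s\,g(w)$.

The remaining case is symmetric, so (7) holds.

### E.3 Completing the Proof of Lemma 5

Let $y$ be any labeling of the nodes at height $k$. Let $\mathsf P_y$ be the transcript law when the subtree of each such node $v$ is drawn independently from $\pi_{y_v}$. All these laws are positive on the same finite set of transcripts. Each $\mathsf P_y(\tau)$ is a product over $v$ of factors depending only on $y_v$ and $\tau$.

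Let $Y$ be the labeling at height $k$ under the prior $\pi_1$ at the root, and let $Y\oplus v$ be $Y$ with the label of $v$ flipped. Define
$$I^a_{k,j}=\mathbb E\sum_{v\text{ at height }k:\ Y_v=a}\mathcal D_j(\mathsf P_Y\|\mathsf P_{Y\oplus v}).$$

Fix a node $v$ at height $k+1$, and fix the labels $z$ of all nodes at height $k$ that are not its children. Write $\mathsf P_\emptyset$, $\mathsf P_i$ and $\mathsf P_{ii'}$ for the laws in which exactly the indicated children of $v$ are labeled $1$. Put $r_i=\mathsf P_i/\mathsf P_\emptyset$. The product form gives $\mathsf P_{ii'}=r_ir_{i'}\mathsf P_\emptyset$ for $i\ne i'$. All four laws have mass one, so
$$\sum_\tau\mathsf P_\emptyset\,(1-r_i)(1-r_{i'})=0.$$
Multiply (7) by $\mathsf P_\emptyset$, and sum over transcripts and unordered pairs of children. This gives
$$\sum_{i}\sum_{i'\ne i}\mathcal D_j(\mathsf P_i\|\mathsf P_{ii'})\ge(1-2s_j)\frac{b-1}2\sum_i\mathcal D_{j+1}(\mathsf P_i\|\mathsf P_\emptyset). \tag{8}$$

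Given $z$ and the label of $v$, the children of $v$ contribute as follows.

- If $v$ has label $1$, they contribute $\sum_i\mathcal D_j(\mathsf P_\emptyset\|\mathsf P_i)$ to $I^0_{k,j}$.
- If $v$ has label $0$, they contribute $\frac1b\sum_i\mathcal D_j(\mathsf P_i\|\mathsf P_\emptyset)$ to $I^1_{k,j}$, and $1/b$ times the left side of (8) to $I^0_{k,j}$.

Condition on the labels at height $k+1$. The conditional law of $z$ does not depend on the label of $v$. Averaging $\mathsf P_\emptyset$ over $z$ gives the transcript law with $v$ labeled $1$. Averaging $\mathsf P_i$ over $z$ and $i$ gives the law with $v$ labeled $0$. Joint convexity and (8) therefore yield
$$I^1_{k,j}\ge I^0_{k+1,j},\qquad I^0_{k,j}\ge b\,I^1_{k+1,j}+(1-2s_j)\tfrac{b-1}2\,I^0_{k+1,j+1}.$$

Let $\omega_j=\prod_{i\ge j}(1-2s_i)$. Since $\sum_i2s_i<1/2$, we have $\omega_j\in[1/2,1]$. Put $H^a_k=\inf_jI^a_{k,j}/\omega_j$. Then
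$$H^1_k\ge H^0_{k+1},\qquad H^0_k\ge bH^1_{k+1}+\tfrac{b-1}2H^0_{k+1}.$$
By (1), the quantity $U_k=\lambda H^0_k+bH^1_k$ satisfies $U_k\ge\lambda U_{k+1}$.

At the root, (6) gives $U_h\ge2b\,\mathrm{TV}^2$. At a leaf, the KL divergence between the two Bernoulli laws is $4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2$. So (6) and the chain rule bound the term of each leaf by $2^{13}\varepsilon^2$ times its expected number of samples. Hence
$$2b\,\lambda^h\,\mathrm{TV}^2\le U_0\le2b\,(I^0_{0,0}+I^1_{0,0})\le2b\cdot2^{13}m\varepsilon^2.\qquad∎$$

## F Proof of Lemma 6

Call the $K$ subtrees at depth $k$ blocks. For $y\in\{0,1\}^K$, let $\mathsf P_y$ be the transcript law when the blocks $\beta$ are drawn independently from $\pi_{y_\beta}$. The labeling $y$ determines the values of the root and its children. For either kind of error, we show that
$$\sum_y\mathsf P_y(\text{error}>\varepsilon)\ge4^{-K}. \tag{9}$$
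This proves the lemma, since each of the $2^K$ laws is a mixture over two-point instances. Inequality (9) is preserved under averaging over random seeds, so we may assume that the algorithm is deterministic.

Put $m=\lfloor2^{-17}\lambda^{d-k}/\varepsilon^2\rfloor$. Since $K\lambda^{d-k}=L^\alpha K^{1-\alpha}$, the hypothesis gives $n<K(m+1)/2$.

**An adversary for the labels.** Suppose blocks are presented one at a time and must be labeled on arrival. For any node at depth at most $k$, an adversary can keep its label undetermined until its last block arrives, and can then give it either label. This follows by induction: give label $0$ to every child completed before the last one, so that the last child decides the node's label. We use this rule inside each child of the root. Every completed child of the root receives label $0$, which makes it a losing move for Max.

**An auxiliary experiment.** Answer the first $m$ samples in each block according to $\pi_0$, conditionally on that block's history. When its $(m+1)$st sample is requested, let the adversary give the block a label $a$. From then on, answer according to $\pi_a$, conditionally on the block's whole history. Let $\mathsf Q$ be the resulting transcript law.

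Let $\xi_\beta$ be the history of block $\beta$, truncated after $m$ samples. Let $r(\xi)$ be the likelihood ratio of a history $\xi$ under $\pi_1$ against $\pi_0$. If $y$ agrees with the labels assigned along a transcript $\tau$, then
$$\mathsf P_y(\tau)=\mathsf Q(\tau)\prod_{\beta:\,y_\beta=1}r(\xi_\beta). \tag{10}$$

Fewer than $K/2$ blocks receive labels, so at least two children of the root remain undetermined. One completion of the labels makes every move lose. Another makes $\hat a$ lose and a different move win. Their root values differ by $4\varepsilon$. So for each $\tau$ and each kind of error, some completion $y(\tau)$ makes that error exceed $\varepsilon$.

**Controlling all likelihood ratios.** Call a block history *safe* if each of its prefixes has $r\ge1/2$. For a history $\xi$ of length at most $m$, consider all adaptive ways of extending it to length $m$, with outcomes generated by $\pi_0$ conditionally on the history. Let $p(\xi)$ be the smallest probability that the extension is safe.

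Fix a way of drawing $m$ samples from a fresh block, and let $F$ be the event that the history is unsafe. Stopping at the first prefix with $r<1/2$ shows that $\Pr_{\pi_1}(F)\le\frac12\Pr_{\pi_0}(F)$. By Lemma 5, $\Pr_{\pi_0}(F)\le2\,\mathrm{TV}\le1/2$. Thus $p(\emptyset)\ge1/2$.

Under $\mathsf Q$, the product $\prod_\beta p(\xi_\beta)$ is a submartingale. Indeed, each sample changes at most one factor, and that factor cannot decrease in expectation because $p$ is a minimum over all continuations. The product starts at $2^{-K}$ or more, is at most $1$, and vanishes if some $\xi_\beta$ is unsafe. So all the $\xi_\beta$ are safe with $\mathsf Q$-probability at least $2^{-K}$.

For each such transcript, (10) gives $\mathsf P_{y(\tau)}(\tau)\ge2^{-K}\mathsf Q(\tau)$. Summing over these transcripts proves (9). ∎

## G Proof of Lemma 7

Let $\mathsf P$ be the law of the transcript and output under the given instance. Some $\ell\in B$ is sampled at most $n/|B|$ times in expectation. Let $\mathsf P'$ be the law after flipping its mean. The chain rule and the data processing inequality give
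$$\frac{64n\varepsilon^2}{|B|}\ge\mathrm{KL}(\mathsf P\|\mathsf P')\ge\mathsf P(F)\ln\frac1{\mathsf P'(F)}-\ln2\ge\frac12\ln\frac1{\mathsf P'(F)}-\ln2 .$$
Rearranging proves the lemma. ∎
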